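\documentclass[onecolumn,12pt]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{construction}{Construction}
\newtheorem*{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathcal{C}}

\begin{document}
\title{Distance-Optimal Locally Repairable Array Codes over Polynomial-Size Alphabets for $r\le(1-\varepsilon)\sqrt{n}-1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Zhang determined the largest possible minimum distance of a locally repairable code (LRC) with length $n$, dimension $k$ and locality $r\le\sqrt n-1$. They attained it over a field of size $2^{\Theta(n)}$. For many $k$ this distance requires overlapping repair groups. We show that, for fixed $\varepsilon>0$ and $2\le r\le(1-\varepsilon)\sqrt n-1$, the same distance is attained over an alphabet of size $n^{O(1/\varepsilon)}$ by explicit array codes that store at most $\lceil 1/\varepsilon\rceil$ field elements in each node. The dimension is exactly $k$ for all but at most $r$ values of $k$. For the remaining values it lies strictly between $k-1$ and $k$, and the code still has the largest possible minimum distance for its size. Two field elements per node suffice when $n\ge 2r(r+1)$. We also give an explicit range of parameters in which this distance cannot be attained by a scalar LRC contained in a generalized Reed--Solomon code of the same distance. Whether other scalar codes attain it over polynomial-size fields is left open.
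\end{abstract}

\section{Introduction}
A distributed storage system has to survive many simultaneous node failures, and it has to rebuild a single failed node cheaply. For an erasure code, the first requirement is measured by the minimum distance $d$. The second is measured by the {\it locality} $r$, the number of nodes read in one repair. A code in which every coordinate has locality $r$ is a {\it locally repairable code} (LRC). Gopalan et al.\ \cite{GHSY} proved that a linear $[n,k]$ LRC satisfies
\begin{equation}\label{EqSingleton}
d\le n-k+2-\left\lceil\frac kr\right\rceil ,
\end{equation}
and Papailiopoulos and Dimakis \cite{PD} extended this bound to vector and nonlinear codes.

When $(r+1)\mid n$, the bound (\ref{EqSingleton}) was attained with Gabidulin codes over fields of exponential size \cite{SRKV}. Tamo and Barg \cite{TB} then attained it with subcodes of Reed--Solomon codes, over suitable fields of size comparable to $n$. When $(r+1)\nmid n$, the bound may be unattainable. Put
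\[
n_1=\left\lceil\frac{n}{r+1}\right\rceil,\qquad n_2=n_1(r+1)-n .
\]
Wang and Zhang \cite{WZ} found the exact optimum whenever $n_1>n_2$, which includes all $r\le\sqrt n-1$. We denote their value by $D(k)$. In their optimal code the repair groups form trees whose branches share a root, and the field is $\F_{2^m}$ with $m\ge n_1r$.

The shared roots are the obstacle to a smaller field. The repair groups of a Tamo--Barg code are fibers of a polynomial, so they are disjoint. Shortening these codes handles other lengths \cite{ZY,KBTY} and keeps the groups disjoint. However, a positive fraction of all dimensions can require overlapping groups (Example \ref{ExFamily}). To our knowledge, the published constructions that cover such dimensions all need alphabets of superpolynomial size when $r$ grows with $n$.

\subsection{Our Contribution}
This paper asks how far the alphabet in \cite{WZ} can be reduced. We allow {\it array codes}, in which a node stores $\ell$ field elements. A repair still reads at most $r$ nodes, and the distance still counts nodes. The upper bound $D(k)$ remains valid for such codes (Theorem \ref{ThmBound}).

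The main result is a construction (Theorem \ref{ThmMain}). Let $r\ge2$, $n_1>n_2$, $r<k\le n-n_1$, and
\[
L=\left\lceil\frac{n_1}{n_1-n_2}\right\rceil .
\]
We construct an array LRC with $\ell\le L$ and minimum distance $D(k)$, over an alphabet of size
\[
Q\le n^{O(L)} .
\]
The implied constant is absolute. In particular, the exponent does not grow with $r$ or $k$ as long as $L$ is bounded. The dimension of the code is exactly $k$, except for at most $n_2\le r$ explicitly described values of $k$. For those values it is less than $k$ but greater than $k-1$, which is enough for the distance to be optimal. If $r\le(1-\varepsilon)\sqrt n-1$, then $L\le\lceil1/\varepsilon\rceil$, so the alphabet has polynomial size (Corollary \ref{CorAlphabet}).

The construction rests on an interpretation of the integer programming bound of \cite{WZ}. Up to rounding, that bound is what {\it disjoint} groups would achieve if a root could be divided equally among its branches. In an array code the root can be divided. The difficulty is that the root must still be repaired from a single branch. We arrange this by coupling pairs of evaluations in a way that costs no distance.

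The second result explains why we leave scalar Reed--Solomon subcodes. Write $k=k_1r-k_2$ with $0\le k_2<r$. Suppose that $3\le k_1\le(n_1+1)/2$ and $k_2\le\min\{k_1-2,\,n_2-1,\,r/3\}$. Then no scalar LRC is contained in a generalized Reed--Solomon code whose distance is the right side of (\ref{EqSingleton}), over any field (Theorem \ref{ThmRS}). Our array codes attain (\ref{EqSingleton}) for many of these parameters.

We do not obtain scalar linear codes over polynomial-size fields for the dimensions that need overlap. We also do not obtain a polynomial alphabet when $L$ is unbounded.

\subsection{Related Work}
Khabbazian \cite{Kh} showed that the largest distance of a scalar LRC is governed by an extremal problem for multigraphs. He obtained codes meeting (\ref{EqSingleton}), when they exist, over fields of size $O(n^{d})$. Cai et al.\ \cite{CFMST} gave improved bounds and constructions for $(r,\delta)$-locality. P\"oll\"anen et al.\ \cite{PWFH} conjectured that their matroid-based scalar codes, which may have overlapping groups, exist over polynomial-size fields. We do not settle that conjecture. Vector LRCs appear in \cite{PD,SRKV,EWHF}.

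Several ingredients of our construction are known. The polynomial space is that of \cite{TB}, and short groups are handled by shortening as in \cite{ZY,KBTY}. Storing several evaluations in one node is the folding operation of \cite{GR}. Mart\'inez-Pe\~nas and Kschischang \cite{MK} observed that codes of maximum sum-rank distance, such as linearized Reed--Solomon codes \cite{MP}, stay MDS under suitable mixing inside blocks. Our Lemma \ref{LemCoupling} is an instance of this phenomenon with blocks of size two. We prove it directly, in a form suited to ordinary polynomials. Pairwise coupling is also used, for a different purpose, in regenerating codes \cite{YB}. Our contribution is to combine these tools so that one node is divided among several repair groups.

\subsection{Organization}
Section \ref{SecPre} fixes notation and explains the idea on an example. Section \ref{SecBounds} gives upper bounds for arbitrary codes, for codes with disjoint groups, and for Reed--Solomon subcodes. Section \ref{SecCnst} presents the construction and compares it with earlier ones. Section \ref{SecConclusion} concludes. Three proofs are placed in the appendices.

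\section{Regenerating Sets and Array Codes}\label{SecPre}
Let $\C\subseteq\Sigma^n$ be a code over an alphabet of size $Q$. Its {\it dimension} is $\log_Q|\C|$, which need not be an integer. We call its coordinates {\it nodes}, and we write $[n]=\{1,\dots,n\}$. If $\Sigma=\F^\ell$ for a field $\F$ and $\C$ is $\F$-linear, then $\C$ is an {\it array code} with sub-packetization $\ell$. It is {\it scalar} if $\ell=1$. We use the terminology of \cite{WZ}, without assuming linearity.

\begin{definition}
A set $R\subseteq[n]$ containing $i$ is a regenerating set of $i$ if, for codewords $c\in\C$, the symbol $c_i$ is a function of $(c_j)_{j\in R\setminus\{i\}}$. The code is an LRC with locality $r$ if every $i$ has a regenerating set of size at most $r+1$. Regenerating sets $R_1,\dots,R_x$ of $i_1,\dots,i_x$ have a nontrivial union if $i_b\notin R_a$ whenever $a<b$.
\end{definition}

Throughout the paper we assume
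\[
r\ge2,\qquad n_1>n_2,\qquad r<k\le n-n_1 ,
\]
where $k$ is an integer. The last inequality is the rate bound for LRCs \cite{TB}.

\subsection{The Largest Possible Minimum Distance}
Let $\mu=n_1-n_2$, and write $n_1=\lambda\mu+\nu$ with $0\le\nu<\mu$. Then $n=n_1r+\mu$ and $L=\lceil n_1/\mu\rceil$. For $0\le x\le n_1$ define
\begin{equation}\label{EqKappa}
\psi(x)=\max\left\{\frac{x}{\lambda+1},\ \frac{x-\nu}{\lambda}\right\},\qquad \kappa(x)=x(r-1)+\psi(x).
\end{equation}
Both functions are increasing, and $\kappa(n_1)=n-n_1$. The solution of the integer program in \cite{WZ} is $\Psi(x)=x+\lceil\kappa(x)\rceil$. Put
\begin{equation}\label{EqD}
K(k)=\min\{x\in[n_1]:\lceil\kappa(x)\rceil\ge k\},\qquad D(k)=n-k+2-K(k).
\end{equation}
The main result of \cite{WZ} says that $D(k)$ is the largest minimum distance of a scalar $[n,k]$ LRC when the field is unrestricted.

\begin{definition}
The integer $k$ is exceptional if $k>\kappa(K(k))$.
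\end{definition}

So $k$ is exceptional when it is reached only because of the ceiling in (\ref{EqD}).

\begin{lemma}\label{LemExceptional}
At most $n_2$ values of $k$ are exceptional.
\end{lemma}
\begin{proof}
An exceptional $k$ equals $\lceil\kappa(x)\rceil$ for some $x\in[n_1]$ with $\psi(x)\notin\mathbb Z$. For each $j\in[\mu]$ we have $\psi(j\lambda+\min\{j,\nu\})=j$. This leaves at most $n_1-\mu=n_2$ possible values of $x$.
\end{proof}

\subsection{Dividing a Root among Its Branches}
\begin{example}\label{ExIdea}
Let $n=10$, $r=2$ and $k=3$. Then $n_1=4$, $n_2=2$, $\kappa(x)=3x/2$ and $D(3)=7$. The optimal structure in \cite{WZ} has two trees. Each tree has a root and two branches, and each branch has two further nodes. Proposition \ref{PropDisjoint} below shows that disjoint repair groups give at most $d=6$.

Now let each node hold two field elements, and give one half of each root to each of its branches. The $20$ stored elements fall into four disjoint sets of size $5$. These sets can be fibers of the polynomial $X^5$, each carrying two local checks. A Tamo--Barg code on these fibers has the required dimension and distance, and it repairs every node other than a root.

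The roots are not repairable, because their two halves lie in different fibers. To correct this, we add a multiple of the second half of each root to one element of the first branch. That branch then determines the whole root. An arbitrary change of this kind may lower the distance. Section \ref{SecCnst} shows how to choose the points and the multiplier so that it does not.
\end{example}

\section{Upper Bounds on the Minimum Distance}\label{SecBounds}
\subsection{A Bound for Arbitrary Codes}
The bound $D(k)$ is due to Wang and Zhang \cite{WZ}, who state it for scalar codes. We include a proof because we need it for arbitrary alphabets and for dimensions that are not integers.

\begin{lemma}\label{LemProjection}
Suppose that $x$ regenerating sets of $\C$ have a nontrivial union of size at most $m+x$, where $m+x\le n$. Then there is a set of $m+x$ nodes on which $\C$ has at most $Q^m$ projections. If $|\C|>Q^m$, then $d\le n-m-x$.
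\end{lemma}
\begin{proof}
Extend the union to a set $U$ of size $m+x$. The symbols at $i_1,\dots,i_x$ are determined, in this order, by the other $m$ symbols in $U$. If $|\C|>Q^m$, two distinct codewords therefore agree on $U$.
\end{proof}

\begin{lemma}\label{LemUnion}
Let $R_1,\dots,R_{n_1}$ be nonempty subsets of $[n]$ of size at most $r+1$. For each $x\in[n_1]$, some $x$ of them have a union of size at most $x+\lceil\kappa(x)\rceil$.
\end{lemma}
\begin{proof}
See Appendix \ref{AppUnion}.
\end{proof}

\begin{theorem}\label{ThmBound}
Let $\C\subseteq\Sigma^n$ be an LRC with locality $r$ and $|\C|>Q^{k-1}$. Then $d\le D(k)$. If moreover $|\C|=Q^k$, $d=D(k)$ and $K(k-1)=K(k)$, then $Q\ge d$.
\end{theorem}
\begin{proof}
Choose regenerating sets of size at most $r+1$ one after another, each for a node not yet covered. Since $(n_1-1)(r+1)<n$, this gives $n_1$ sets, and every subsequence has a nontrivial union. Let $x=K(k)-1$. Then $\lceil\kappa(x)\rceil\le k-1$ and $k-1+x<n$. Lemmas \ref{LemProjection} and \ref{LemUnion}, with $m=k-1$, give $d\le n-k+1-x=D(k)$.

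Under the additional hypotheses we have $\lceil\kappa(x)\rceil\le k-2$, so we may take $m=k-2$. We obtain $Q^2$ codewords that agree on $k-2+x$ nodes. Any two of them agree in at most one of the other $d+1$ nodes. Hence, on any two of these nodes, each pair of symbols occurs exactly once. A fixed one of these codewords thus agrees with $Q-1$ others at each of the $d+1$ nodes. It follows that $(d+1)(Q-1)\le Q^2-1$, that is, $d\le Q$.
\end{proof}

By the second statement, when the distance is linear in $n$, the alphabet must in general have at least linear size.

\subsection{A Bound for Disjoint Repair Groups}
A code has {\it disjoint repair groups} if $[n]$ can be partitioned into sets of size at most $r+1$, each of which is a regenerating set of all its elements. The next proposition is a form of the observation in \cite{WZ} that such codes can be suboptimal.

\begin{proposition}\label{PropDisjoint}
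Let $\C$ have disjoint repair groups and $|\C|>Q^{k-1}$. If $x\in[n_1]$ and $k>xr-\min\{x,n_2\}$, then $d\le n-k+1-x$.
\end{proposition}
\begin{proof}
There are at least $n_1$ groups. Take the $x$ smallest. If each of them has size at most $r$, their union has size at most $xr$. Otherwise all the other groups have size $r+1$, and the union has size at most $n-(n_1-x)(r+1)=x(r+1)-n_2$. In both cases the size is at most $k-1+x$. Apply Lemma \ref{LemProjection} with $m=k-1$.
\end{proof}

\begin{corollary}\label{CorCount}
Suppose $n_1\ge2n_2$. Then there are $\binom{n_2}{2}$ non-exceptional values of $k$ for which $D(k)$ equals the right side of (\ref{EqSingleton}) and is not attained by any code of dimension $k$ with disjoint repair groups.
\end{corollary}
\begin{proof}
Here $\psi(x)=x/2$ for $x\le2n_2$. For each $x\in[2n_2]$, consider the integers $k$ with
\begin{equation}\label{EqRange}
xr-\min\{x,n_2\}<k\le x(r-1)+\lfloor x/2\rfloor .
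\end{equation}
Since $n_2\le r$, they satisfy $(x-1)r<k\le\kappa(x)\le xr$. Also $\lceil\kappa(x-1)\rceil\le(x-1)r$. So $K(k)=\lceil k/r\rceil=x$, and $k$ is not exceptional. Proposition \ref{PropDisjoint} gives $d\le D(k)-1$ for disjoint groups. The number of such $k$ is
\[
\sum_{x=1}^{2n_2}\bigl(\lfloor x/2\rfloor-\max\{0,x-n_2\}\bigr)=n_2^2-\binom{n_2+1}{2}=\binom{n_2}{2}.\qedhere
\]
\end{proof}

\subsection{A Bound for Subcodes of Reed--Solomon Codes}
The codes of \cite{TB} inherit their distance from a Reed--Solomon code of dimension $k+\lceil k/r\rceil-1$. The next theorem shows that, in the range it covers, no choice of polynomials makes this approach work.

\begin{theorem}\label{ThmRS}
Let $k_1=\lceil k/r\rceil$ and $k_2=k_1r-k$. Suppose that
\[
3\le k_1\le\frac{n_1+1}{2}\qquad\text{and}\qquad k_2\le\min\left\{k_1-2,\ n_2-1,\ \frac r3\right\}.
\]
Then no scalar $[n,k]$ LRC with locality $r$, over any field, is contained in a generalized Reed--Solomon code of dimension $k+k_1-1$.
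\end{theorem}
\begin{proof}
Appendix \ref{AppRS} shows that such a code has disjoint repair groups. Since $k_2<\min\{k_1,n_2\}$, Proposition \ref{PropDisjoint} with $x=k_1$ gives $d\le n-k+1-k_1$. But the generalized Reed--Solomon code has distance $n-k+2-k_1$, a contradiction.
\end{proof}

\section{Code Construction When $n_1>n_2$}\label{SecCnst}
Let $q$ be an odd prime power, and let $\omega\in\F_{q^2}$ be a square root of a nonsquare of $\F_q$. Thus $\omega\ne0$ and $\omega^q=-\omega$. Our polynomials have coefficients in $\F_{q^2}$ and are evaluated at points of $\F_q$.

\subsection{Coupled Evaluation of Polynomials}
Let $P\subseteq\F_q$ be a set such that $1-p\notin P$ for all $p\in P$. For $f\in\F_{q^2}[X]$ and $a\in\F_q$, define
\begin{equation}\label{EqCoupled}
c_f(a)=\begin{cases} f(a)+\omega f(1-a), & a\in P,\\ f(a), & a\notin P.\end{cases}
\end{equation}
The usual bound on the number of roots of a polynomial survives this change, however large $P$ is.

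\begin{lemma}\label{LemCoupling}
If $f\ne0$, then $c_f$ has at most $\deg f$ zeros in $\F_q$.
\end{lemma}
\begin{proof}
Let $f$ have degree $m$ and leading coefficient $\gamma$. Let $\bar f$ be obtained from $f$ by raising each coefficient to the power $q$. Put
\[
W(X)=f(X)\bar f(1-X)+\bar f(X)f(1-X).
\]
The coefficient of $X^{2m}$ in $W$ is $2(-1)^m\gamma^{q+1}\ne0$, so $\deg W=2m$. Consider an orbit $O=\{a,1-a\}\subseteq\F_q$, labelled so that $1-a\notin P$. With $u=f(a)$ and $v=f(1-a)$ we have
\[
W(a)=W(1-a)=uv^q+u^qv .
\]

Suppose that $c_f$ vanishes on all of $O$. Then $v=0$ and hence $u=0$. All four factors in the definition of $W$ vanish at each point of $O$, so each point of $O$ is at least a double root of $W$. This includes the case $O=\{1/2\}$.

Suppose that $|O|=2$ and $c_f$ vanishes at exactly one point of $O$. Then $u=0$, or $v=0$, or $u=-\omega v$. In the last case $uv^q+u^qv=-(\omega+\omega^q)v^{q+1}=0$. So in each case both points of $O$ are roots of $W$.

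Therefore, on every orbit, the number of roots of $W$ counted with multiplicity is at least twice the number of zeros of $c_f$. Summing over the orbits proves the lemma.
\end{proof}

\subsection{An Explicit Code Construction}
Fix an integer $\ell\ge1$, and put
\[
e=\ell r+1,\qquad s=\max\{0,\ n_1-\ell\mu\}.
\]
Assume that
\begin{equation}\label{EqField}
q\equiv1\pmod e\qquad\text{and}\qquad q\ge8e\max\{\ell\mu,n_1\}.
\end{equation}
Let $H$ be the subgroup of order $e$ in $\F_q^*$. By a {\it coset} we mean a coset of $H$. The code is built in three steps.

{\it Step 1 (the evaluation points).} We use the following lemma.

\begin{lemma}\label{LemCosets}
Under (\ref{EqField}), there are pairwise distinct cosets $A_{i,j}$, for $i\in[\mu]$ and $j\in[\ell]$, and $B_1,\dots,B_s$, with the following property. For each $i\in[\mu]$ and $2\le j\le\ell$, there is a point $y_{i,j}\in A_{i,j}$ such that $p_{i,j}=1-y_{i,j}$ lies in $A_{i,1}$. These cosets and points can be found by a greedy search.
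\end{lemma}
\begin{proof}
See Appendix \ref{AppCosets}.
\end{proof}

Choose $y_{i,1}\in A_{i,1}\setminus\{p_{i,2},\dots,p_{i,\ell}\}$ for each $i$, and choose $z_h\in B_h$ for each $h\in[s]$. Let $P$ be the set of all the points $p_{i,j}$. It lies in the cosets $A_{i,1}$, and the points $1-p_{i,j}=y_{i,j}$ lie in other cosets. So $c_f$ is defined by (\ref{EqCoupled}), and Lemma \ref{LemCoupling} applies.

{\it Step 2 (the nodes).} Since $\mu\le n_1-s\le\ell\mu$, we can choose $t_1,\dots,t_\mu\in[\ell]$ with sum $n_1-s$. Each node is identified with a set of $\ell$ points, as follows.
\begin{itemize}
\item For $i\in[\mu]$, the set $Y_i=\{y_{i,1},\dots,y_{i,\ell}\}$ is a node, called a {\it root}.
\item For $i\in[\mu]$ and $j\in[t_i]$, the set $A_{i,j}\setminus\{y_{i,j}\}$ is divided arbitrarily into $r$ nodes. They form a {\it branch} of $Y_i$.
\item For $h\in[s]$, the set $B_h\setminus\{z_h\}$ is divided arbitrarily into $r$ nodes. They form a {\it free branch}.
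\end{itemize}
There are $n_1$ branches in all, so the number of nodes is $n_1r+\mu=n$. The nodes are pairwise disjoint as sets of points.

{\it Step 3 (the polynomials).} Let $M\ge1$ be an integer. Take the $M+s$ smallest integers $u\ge0$ whose remainder modulo $e$ is less than $e-\ell$. Consider the span over $\F_{q^2}$ of the corresponding monomials $X^u$. Inside this span, choose an $M$-dimensional subspace $V$ whose members vanish at $z_1,\dots,z_s$.

\begin{construction}\label{Cnst}
A message is a polynomial $f\in V$. The node with point set $T$ stores $(c_f(a))_{a\in T}\in\F_{q^2}^{\ell}$. The resulting array code is denoted by $\C(\ell,M)$.
\end{construction}

\begin{example}
We complete Example \ref{ExIdea}, with $\ell=2$, $e=5$, $s=0$ and $M=6$. The size condition in (\ref{EqField}) is only used to find the cosets, and here $q=31$ is enough. Take $\omega^2=-1$, $H=\{1,2,4,8,16\}$ and
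\[
A_{1,1}=H,\quad A_{1,2}=15H,\quad A_{2,1}=3H,\quad A_{2,2}=11H .
\]
Let $p_{1,2}=2$ and $p_{2,2}=6$, so that $y_{1,2}=30$ and $y_{2,2}=26$. The space $V$ is spanned by $1,X,X^2,X^5,X^6,X^7$. The ten nodes store the following pairs.
\[
\begin{array}{c|c|c}
\text{root}&\text{first branch}&\text{second branch}\\ \hline
(f(1),f(30))&(f(2)+\omega f(30),\,f(4))&(f(29),f(27))\\
&(f(8),f(16))&(f(23),f(15))\\ \hline
(f(3),f(26))&(f(6)+\omega f(26),\,f(12))&(f(11),f(22))\\
&(f(24),f(17))&(f(13),f(21))
\end{array}
\]
On $H$, the polynomial $f$ agrees with a polynomial of degree at most $2$. Hence $f(4),f(8),f(16)$ determine $f(1)$ and $f(2)$, and then the coupled entry gives $f(30)$. This repairs the first root from two nodes. By Lemma \ref{LemCoupling}, a nonzero message produces at most $7$ zero entries, and so at most $3$ zero nodes. The code has dimension $3$ and distance $7$.
\end{example}

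\begin{lemma}\label{LemLocality}
The code $\C(\ell,M)$ has locality $r$.
\end{lemma}
\begin{proof}
The polynomial $X^e$ is constant on each coset. So on a coset, every $f\in V$ agrees with a polynomial of degree less than $e-\ell$. Any $e-\ell=\ell(r-1)+1$ values of $f$ on a coset therefore determine all its values there. We consider the three kinds of nodes.

{\bf Case 1.} The lost node is a root $Y_i$. Read the $r$ nodes of its first branch. They contain the values of $f$ on
\[
A_{i,1}\setminus\{y_{i,1},p_{i,2},\dots,p_{i,\ell}\},
\]
which has $e-\ell$ points. This gives $f(y_{i,1})$ and all the values $f(p_{i,j})$. The same nodes contain $c_f(p_{i,j})$, so we obtain $f(y_{i,j})=\omega^{-1}(c_f(p_{i,j})-f(p_{i,j}))$ for $2\le j\le\ell$.

{\bf Case 2.} The lost node is in the $j$th branch of $Y_i$. Read $Y_i$ and the other $r-1$ nodes of the branch. The root supplies $f(y_{i,j})$, and it allows us to remove any coupling terms. We then know $\ell(r-1)+1$ values of $f$ on $A_{i,j}$, and hence all of them. Together with the root, they determine the lost entries.

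{\bf Case 3.} The lost node is in the free branch on $B_h$. The other $r-1$ nodes of the branch, together with $f(z_h)=0$, give $\ell(r-1)+1$ values of $f$ on $B_h$.
\end{proof}

\begin{lemma}\label{LemDistance}
Let $x\in[n_1]$, and suppose that
\begin{equation}\label{EqM}
\frac M\ell\le x(r-1)+\frac{x-s}{\ell}.
\end{equation}
Then $\C(\ell,M)$ has dimension $M/\ell$ and minimum distance at least $n-\lceil M/\ell\rceil+2-x$.
\end{lemma}
\begin{proof}
Condition (\ref{EqM}) says that $M+s\le x(e-\ell)$. So the exponents chosen in Step 3 skip at most $x-1$ gaps, each of length $\ell$. Every $f\in V$ thus satisfies
\[
\deg f\le M+s-1+(x-1)\ell .
\]
Let $f\ne0$. The function $c_f$ vanishes at the $s$ points $z_h$, and these belong to no node. By Lemma \ref{LemCoupling}, at most $M-1+(x-1)\ell$ stored entries are zero. The number of zero nodes is therefore at most
\[
\left\lfloor\frac{M-1}{\ell}\right\rfloor+x-1=\left\lceil\frac M\ell\right\rceil+x-2 .
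\]
So the codeword of $f$ has weight at least $n-\lceil M/\ell\rceil+2-x$.

Finally, $x-s\le n_1-s\le\ell\mu$, so (\ref{EqM}) gives $\lceil M/\ell\rceil\le n_1(r-1)+\mu=n-n_1$. The weight is therefore at least $2$. Hence the encoding is injective, and $|\C(\ell,M)|=q^{2M}=Q^{M/\ell}$, where $Q=q^{2\ell}$.
\end{proof}

\begin{theorem}\label{ThmMain}
Let $r\ge2$, $n_1>n_2$ and $r<k\le n-n_1$. There is an integer $\ell\le L$ with the following property. For every odd prime power $q\ge24\ell n$ with $q\equiv1\pmod{\ell r+1}$, Construction \ref{Cnst} gives an array LRC over the alphabet $\F_{q^2}^{\ell}$ with length $n$, locality $r$, minimum distance $D(k)$, and dimension
\[
k'=\min\{k,\ \kappa(K(k))\}.
\]
We have $k'=k$ unless $k$ is one of at most $n_2$ exceptional values, and $k'\ge k-1+1/\ell$ in every case. No code of length $n$, locality $r$ and dimension $k'$, over any alphabet, has a larger minimum distance.
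\end{theorem}
\begin{proof}
Let $x=K(k)$. For $\ell=\lambda$ we have $s=\nu$, and for $\ell=\lambda+1$ we have $s=0$. The corresponding values of $(x-s)/\ell$ are the two terms in the definition (\ref{EqKappa}) of $\psi(x)$. Choose the $\ell$ that gives the larger value. If $\nu=0$, this is $\ell=\lambda$, so $\ell\le L$ in all cases. The right side of (\ref{EqM}) is now $\kappa(x)$, and $\ell\kappa(x)$ is an integer.

We check (\ref{EqField}). We have $\ell\mu\le n_1+\mu\le2n_1$, $e\le\frac32\ell r$ and $n_1r<n$. Hence $8e\max\{\ell\mu,n_1\}\le24\ell n\le q$.

Put $M=\ell k'$. Since $\lceil\kappa(x)\rceil\ge k$, we have $\lceil k'\rceil=k$, and so $k'\ge k-1+1/\ell$. By Lemmas \ref{LemLocality} and \ref{LemDistance}, the code $\C(\ell,M)$ has locality $r$, dimension $k'$, and distance at least $n-k+2-x=D(k)$. Since $k'>k-1$, Theorem \ref{ThmBound} shows that equality holds and that the distance is optimal. Lemma \ref{LemExceptional} counts the values of $k$ with $k'\ne k$.
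\end{proof}

\begin{corollary}\label{CorAlphabet}
The codes of Theorem \ref{ThmMain} exist over an alphabet of size $Q\le n^{O(L)}$, where the implied constant is absolute. In particular:
\begin{itemize}
\item[(i)] If $0<\varepsilon<1$ and $2\le r\le(1-\varepsilon)\sqrt n-1$, then $\ell\le\lceil1/\varepsilon\rceil$ and $Q\le n^{O(1/\varepsilon)}$.
\item[(ii)] If $r\ge2$ and $n\ge2r(r+1)$, then $\ell\le2$ and $Q\le n^{O(1)}$. Moreover $Q\le C_rn^4$, where $C_r$ depends only on $r$.
\end{itemize}
\end{corollary}
\begin{proof}
Linnik's theorem \cite{Linnik} gives an absolute constant $c$ such that, for every $m\ge2$, some prime $p\le m^c$ satisfies $p\equiv1\pmod m$. Apply it with $m=2e$, and let $q$ be the least power of $p$ that is at least $24\ell n$. Then $q\le24\ell n(2e)^c$. Since $\ell\le n_1$ and $e\le n_1r+1\le n$, we get $q\le n^{O(1)}$. The general bound follows from $Q=q^{2\ell}$.

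We always have $n_2/n_1\le r(r+1)/n$. In case (i) this is at most $1-\varepsilon$, so $n_1>n_2$ and $L\le\lceil1/\varepsilon\rceil$. In case (ii) it is at most $1/2$, so $L\le2$ and $Q\le\bigl(48n(4r+2)^c\bigr)^4$.
\end{proof}

\subsection{Comparison with Earlier Constructions}
\subsubsection{Comparison with the Code of Wang and Zhang}
The code in \cite{WZ} is scalar and covers every $k$, but each symbol has $n_1r=\Theta(n)$ bits. Our symbols have $O(L\log n)$ bits. There is also an intermediate option. One can replace the Gabidulin code underlying \cite{WZ} by a linearized Reed--Solomon code, in the manner of \cite{MK}, with one block for each tree. This gives scalar codes with about $Lr\log_2(\mu+1)$ bits per symbol. Theorem \ref{ThmMain} removes the factor $r$, at the price of sub-packetization and of the exceptional dimensions. For short codes, or for large $L$, the earlier alphabets may be smaller than ours.

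\subsubsection{Comparison with Shortened Tamo--Barg Codes}
The shortened codes of \cite{KBTY} have distance at least $n-k+2-\lceil(k+n_2)/r\rceil$, for $n\not\equiv1\pmod{r+1}$, over suitable fields of size about $n$. They are preferable whenever this value equals $D(k)$. Their repair groups are disjoint, so they do not reach $D(k)$ at the dimensions counted in Corollary \ref{CorCount}.

\begin{example}\label{ExFamily}
Let $n=2r^2+r$. Then $n_1=2r$, $n_2=r$ and $L=2$. By Corollary \ref{CorCount}, there are $\binom r2\sim n/4$ non-exceptional dimensions at which (\ref{EqSingleton}) is attainable, but not with disjoint repair groups. Theorem \ref{ThmMain} attains (\ref{EqSingleton}) at all of them, with $\ell=2$ and $O(\log n)$ bits per symbol. The two scalar constructions discussed above use $\Theta(n)$ and $\Theta(\sqrt n\log n)$ bits.

Among these dimensions are all $k=k_1r-k_2$ with $2\le k_2\le r/3$ and $k_2+2\le k_1\le2k_2$. There are $\binom{\lfloor r/3\rfloor}{2}=\Theta(n)$ of them, and Theorem \ref{ThmRS} applies to each one.

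For $r=20$ we have $n=820$ and $e=41$, and the prime $q=13121$ satisfies (\ref{EqField}). A symbol then has fewer than $55$ bits. The two scalar constructions use $800$ bits and about $181$ bits.
\end{example}

\section{Conclusions}\label{SecConclusion}
For $2\le r\le(1-\varepsilon)\sqrt n-1$ with $\varepsilon$ fixed, the largest possible minimum distance of an LRC is attained by array codes with bounded sub-packetization over a polynomial-size alphabet. The dimension is exact for all but at most $r$ values of $k$, and for those it is short by less than one symbol. In the range of Theorem \ref{ThmRS}, scalar subcodes of a Reed--Solomon code of the same distance cannot do this over any field.

Three questions remain. Can the exceptional dimensions be reached exactly over a polynomial-size alphabet? Can the exponent be made independent of $L$? Do scalar codes attain $D(k)$ over polynomial-size fields when overlapping groups are required and $r$ grows with $n$?

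\appendices

\section{Proof of Lemma \ref{LemUnion}}\label{AppUnion}
Let $j=\lceil\psi(x)\rceil$. Then
\begin{equation}\label{EqJ}
1\le j\le\mu,\qquad x\le j(\lambda+1),\qquad x\le j\lambda+\nu .
\end{equation}
We must find $x$ of the sets whose union has size at most $xr+j$.

Join two sets when they intersect, and consider the connected components. The sets of a component can be ordered so that each one after the first meets an earlier one. The first $t$ sets then cover at most $tr+1$ points. Call a component with $t$ sets {\it full} if it covers exactly $tr+1$ points. Suppose that the other components contain $t_0$ sets in total and cover $t_0r-a$ points, where $a\ge0$. If there are $b$ full components, then $n_1r-a+b\le n$. Hence $b\le\mu+a$.

List the components that are not full first, and then the full ones in nonincreasing order of their number of sets. Inside each component use the order described above. Take the first $x$ sets of this list.

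If the $x$th set lies in a component that is not full, the union has size at most $xr+1$, and we are done. Otherwise it lies in the $i$th full component, and the union has size at most $xr-a+i$.

Suppose that $i-a\ge j+1$. The full components numbered $i,\dots,b$ are then at most $\mu-j$ in number. By (\ref{EqJ}), they contain at least
\[
n_1-x+1\ge(\mu-j)\lambda+1
\]
sets. So the $i$th full component has at least $\lambda+1$ sets, and so does each earlier full component. There are at least $j$ earlier ones. This gives $x>j(\lambda+1)$, contrary to (\ref{EqJ}). Therefore $i-a\le j$, which proves the lemma.

\section{Proof of Lemma \ref{LemCosets}}\label{AppCosets}
There are $(q-1)/e\ge\max\{\ell\mu,n_1\}=\ell\mu+s$ cosets. So it suffices to choose the $A_{i,j}$, after which the $B_h$ can be any $s$ unused cosets. The case $\ell=1$ is immediate. Let $\ell\ge2$, and choose the cosets for one index $i$ at a time.

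At any stage, at most $\ell(\mu-1)$ cosets have been used. Together with $0$, they contain at most $\ell\mu e\le q/8$ points. Let $Z$ be the set of all $a\in\F_q$ such that $a$ and $1-a$ both lie in unused cosets. Then $|Z|\ge3q/4$. Consider the map
\[
\pi(a)=\bigl(aH,\ (1-a)H\bigr),\qquad a\in Z .
\]
Suppose that some coset $A$ occurs in the image as a first coordinate together with $\ell-1$ distinct second coordinates other than $A$. Then we take $A$ as $A_{i,1}$ and those cosets as $A_{i,2},\dots,A_{i,\ell}$. The corresponding preimages are the points $p_{i,2},\dots,p_{i,\ell}$, and the stage is complete.

Suppose that there is no such $A$. Then each coset is the first coordinate of at most $\ell-1$ pairs in the image, so $|\pi(Z)|\le(\ell-1)q/e$. We count the collisions of $\pi$. If $a\ne a'$ and $\pi(a)=\pi(a')$, then $a'=\zeta a$ and $1-a'=\zeta'(1-a)$ for some $\zeta,\zeta'\in H\setminus\{1\}$. These equations give
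\[
(\zeta'-\zeta)a=\zeta'-1\ne0 .
\]
So $(\zeta,\zeta')$ determines $(a,a')$, and there are at most $e^2$ such ordered pairs. By the Cauchy--Schwarz inequality,
\[
|Z|^2\le\frac{(\ell-1)q}{e}\bigl(|Z|+e^2\bigr)\le\frac q2|Z|+\frac{q^2}{8}.
\]
The second inequality uses $(\ell-1)/e\le1/2$ and $\ell e\le q/8$. However, $|Z|(|Z|-q/2)\ge3q^2/16>q^2/8$. This contradiction proves the lemma.

\section{Disjointness of the Repair Groups in Theorem \ref{ThmRS}}\label{AppRS}
Suppose that $\C$ is a scalar LRC over $\F$, with the parameters of Theorem \ref{ThmRS}, contained in a generalized Reed--Solomon code $\mathcal M$ of dimension $k+k_1-1$. After scaling coordinates, $\mathcal M$ consists of the evaluations of the polynomials of degree at most $k+k_1-2$ at distinct points $\alpha_1,\dots,\alpha_n$.

Choose words $h_1,\dots,h_t\in\C^\perp$ of weight at most $r+1$ one after another, each nonzero at a coordinate not yet covered, until their supports $G_1,\dots,G_t$ cover $[n]$. These words are linearly independent, and $t\ge n_1\ge2k_1-1$. We show that their supports are pairwise disjoint, so that they form disjoint repair groups.

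{\bf Step 1.} The quotient $\C^\perp/\mathcal M^\perp$ has dimension $k_1-1$. Every nonzero word of $\mathcal M^\perp$ has weight at least
\[
k+k_1=k_1(r+1)-k_2>(k_1-1)(r+1).
\]
Hence any $k_1-1$ of the $h_i$ form a basis of the quotient. For each $S\subseteq[t]$ of size $k_1$, there is therefore a word $h_S\in\mathcal M^\perp$ that is a combination of $\{h_i\}_{i\in S}$ with all coefficients nonzero. It is nonzero, so $|\bigcup_{i\in S}G_i|\ge k_1(r+1)-k_2$. This has two consequences.
\begin{itemize}
\item[(a)] For $a\ne c$ we have $|G_a\setminus G_c|\ge r+1-k_2>2k_2$.
\item[(b)] Every coordinate lies in at most $k_2+1\le k_1-1$ of the supports. Indeed, a coordinate in $k_2+2\le k_1$ of them would give $k_1$ supports with a union of size at most $k_1(r+1)-k_2-1$.
\end{itemize}

{\bf Step 2.} For $h\in\F^n$ put $\rho_h=\sum_{y\in[n]}h(y)/(X-\alpha_y)$, where $h(y)$ is the $y$th entry. Expanding in powers of $X^{-1}$ shows that $\deg\rho_h\le-(k+k_1)$ for $h\in\mathcal M^\perp$. Define
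\[
P_i=\prod_{y\in G_i}(X-\alpha_y),\qquad E_S=\rho_{h_S}\prod_{i\in S}P_i .
\]
Then $E_S$ is a nonzero polynomial of degree at most $k_2$. If $y$ lies in exactly one $G_i$ with $i\in S$, then $h_S(y)\ne0$, and so $E_S(\alpha_y)\ne0$. If $y$ lies in two of them, then $E_S(\alpha_y)=0$, because $\rho_{h_S}$ has only simple poles.

Now let $U\subseteq[t]$ have size $k_1+1$, and write $U-i$ for $U\setminus\{i\}$. The span of $\{h_i\}_{i\in U}$ meets $\mathcal M^\perp$ in a space of dimension two. The words $h_{U-i}$, $i\in U$, lie in this space and are pairwise nonproportional. So any three of them satisfy a linear relation with nonzero coefficients. Apply $\rho$ to this relation and multiply by $\prod_{i\in U}P_i$. For any distinct $a,c,g\in U$ we obtain
\begin{equation}\label{EqSyzygy}
\gamma_aE_{U-a}P_a+\gamma_cE_{U-c}P_c+\gamma_gE_{U-g}P_g=0,\qquad \gamma_a,\gamma_c,\gamma_g\in\F^* .
\end{equation}

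{\bf Step 3.} Suppose that $y\in G_a\cap G_b$ with $a\ne b$. By (b), at least $k_1$ supports avoid $y$. Choose $k_1$ of their indices. Call three of them $c,g,b'$, and let $T$ be the set of the other $k_1-3$. Put
\[
U=T\cup\{a,c,g,b\},\qquad U'=T\cup\{a,c,g,b'\}.
\]
Applying (\ref{EqSyzygy}) to $U$ and to $U'$ gives two vectors of polynomials of degree at most $k_2$, both orthogonal to $(P_a,P_c,P_g)$. Let $(w_a,w_c,w_g)$ be their cross product. Its entries have degree at most $2k_2$.

If the cross product is nonzero, it is proportional to $(P_a,P_c,P_g)$ over $\F(X)$. Then $w_a\ne0$ and $w_aP_c=w_cP_a$, so $P_a/\gcd(P_a,P_c)$ divides $w_a$. This contradicts (a).

So the cross product is zero. Its last entry gives
\[
E_{U-a}E_{U'-c}=\gamma\,E_{U-c}E_{U'-a}\qquad\text{for some }\gamma\in\F^* .
\]
Each of $U-a$ and $U'-c$ contains exactly one index whose support includes $y$. So the left side does not vanish at $\alpha_y$. The set $U-c$ contains both $a$ and $b$, so the right side does vanish at $\alpha_y$. This contradiction shows that the supports are pairwise disjoint.

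\end{document}
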